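# The worst-case convergence order of the Levenberg–Marquardt method with $L^r$ data and convex regularization terms

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the worst-case convergence order of the Levenberg–Marquardt method of Jin and Yang for the data space $L^r$, $1<r<\infty$, $r\ne2$. Let $\mu<1$ be the largest admitted ratio of the linearized residual to the current residual, and let $\mathbb E$ be the mean value operator on $L^r(0,1)$. Let $\kappa\in(1/2,1)$ solve $\|I-(1-\mu^\kappa)\mathbb E\|=\mu^{\kappa-1}$. For a strongly convex regularization term, the discrepancy principle gives the error $O(\delta^{\kappa/2})$ under the benchmark source condition, the tangential cone condition and a standard range condition on the derivative. Linear examples show that no stopping rule improves this exponent in the worst case. Thus the optimal order of Hanke's scheme is lost for every $r\neq2$. We also obtain upper bounds for all uniformly smooth data spaces and for weaker source conditions. In contrast, the iteratively regularized Gauss–Newton method with a strongly convex term and the ordinary discrepancy principle attains $O(\delta^{1/2})$ in every Banach data space, provided that the derivative is Lipschitz and the source element is small. For that method, this answers a question of Jin and Yang.

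**Mathematics Subject Classification** 65J15 · 65J20 · 46B20

## 1 Introduction

Many identification problems lead to an equation
$$F(x)=y \tag{1.1}$$
between Banach spaces $\mathcal X$ and $\mathcal Y$ whose solution reacts unstably to errors in $y$. Only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are available, and a regularization method is judged by how fast its error decreases with $\delta$.

In Hilbert spaces, the regularizing Levenberg–Marquardt scheme of Hanke [6] is of optimal order under suitable conditions on $F'$ [7, 11]. Jin and Yang [15] carried the scheme over to Banach spaces. Their step is
$$x_{n+1}=\arg\min_{x\in\mathcal X}\Big\{\frac1r\|y^\delta-F(x_n)-F'(x_n)(x-x_n)\|^r+\alpha_nD_{\xi_n}\Theta(x,x_n)\Big\}, \tag{1.2}$$
where $D_{\xi_n}\Theta$ is the Bregman distance of a convex function $\Theta$. For given $0<\mu_0\le\mu_1<1$, the parameter $\alpha_n$ is chosen so that
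$$\mu_0\le\frac{\|y^\delta-F(x_n)-F'(x_n)(x_{n+1}-x_n)\|}{\|y^\delta-F(x_n)\|}\le\mu_1 . \tag{1.3}$$
The function $\Theta$ encodes features of the solution, and the choice $\mathcal Y=L^r$ with $r$ near $1$ is meant to suppress outliers. Convergence as $\delta\to0$ is proved in [15], without a rate.

The natural test for a rate is the benchmark source condition
$$\xi_0+F'(x^\dagger)^*w\in\partial\Theta(x^\dagger)\quad\text{for some }w\in\mathcal Y^* \tag{1.4}$$
on the sought solution $x^\dagger$. For strongly convex $\Theta$, it leads to the error $O(\delta^{1/2})$ for Tikhonov regularization and for the iteratively regularized Gauss–Newton method, also in Banach data spaces; see [1, 9, 16, 18]. For iterations that accumulate subgradients, as (1.2) does, results of this order concern a Hilbert space $\mathcal Y$ [2, 5, 12, 13]. Rates for the Levenberg–Marquardt method in Banach spaces have recently been derived from a Hölder stability estimate [10]. We know of no rate for (1.2) under a source condition when $\mathcal Y$ is not a Hilbert space.

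In this paper we show that the expected order $\delta^{1/2}$ is false in $L^r$, and we find the true one. For $r\ne2$ let $\kappa_r(\mu)\in(1/2,1)$ be the solution of
$$\|I-(1-\mu^\kappa)\mathbb E\|_{L^r(0,1)\to L^r(0,1)}=\mu^{\kappa-1},\qquad \mathbb Eu=\int_0^1u . \tag{1.5}$$
Suppose that $\Theta$ is strongly convex, and add (1.4) and a range condition on $F'$ to the basic assumptions of [15]. Theorem 4.1 then gives
$$\|x_{n_\delta}-x^\dagger\|=O\big(\delta^{\kappa_r(\mu_1)/2}\big)$$
at the index $n_\delta$ selected by the discrepancy principle. Theorem 4.5 shows that no larger exponent is valid, even for linear operators, and that changing the stopping rule does not help in the worst case. For the values $r=1.1$ and $\mu_1=0.96$ used in [15], the exponent of $\delta$ is below $0.35$. The upper bound also covers variational source conditions and every uniformly smooth data space.

The loss arises as follows. In a Hilbert space, the dual iterates for linear problems and exact data never move away from $w$. Such monotonicity fails for other norms; see [21] for a recent discussion in optimization. We show that the growth of this distance in one step is controlled, through the norm in (1.5), by the decrease of the Bregman distance in the same step. The idea of monitoring a product of an error and a growing dual norm goes back to the analysis of the pure greedy algorithm by DeVore and Temlyakov [3]; see [19] for sharp results on that algorithm. To obtain the exact exponent for each $\mu_1$, we prove a concavity property of the norm in (1.5), and we use a two-state Markov chain to repeat an extremal step indefinitely.

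The iteratively regularized Gauss–Newton method differs from (1.2) only in keeping the Bregman distance centered at $x_0$. In Hilbert spaces it belongs to a class of methods for which Jin and Tautenhahn [14] proved that the discrepancy principle is order optimal when $F'$ is merely Lipschitz. Extending this to Banach spaces is posed as an open problem in [15, Sect. 3]. Theorem 5.1 does so for the Gauss–Newton method, with strongly convex $\Theta$ and small $w$. We do not treat the methods of higher qualification in [14].

Section 2 studies the norm in (1.5). Section 3 describes the method and its dual iterates. Section 4 proves the upper and lower bounds, and Sect. 5 treats the Gauss–Newton method.

## 2 Preliminaries

All spaces are real, and $\dim\mathcal Y\ge2$. For a proper convex function $\Theta:\mathcal X\to(-\infty,\infty]$ and $\xi\in\partial\Theta(x)$ we write
$$D_\xi\Theta(\bar x,x)=\Theta(\bar x)-\Theta(x)-\langle\xi,\bar x-x\rangle .$$
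We call $\Theta$ *$q$-convex*, where $q\ge2$, if for some $c_0>0$
$$\Theta(t\bar x+(1-t)x)+c_0t(1-t)\|\bar x-x\|^q\le t\Theta(\bar x)+(1-t)\Theta(x)$$
for all $\bar x,x$ and $0\le t\le1$. In that case $D_\xi\Theta(\bar x,x)\ge c_0\|\bar x-x\|^q$. *Strongly convex* means $2$-convex. On a uniformly smooth space, $J_r$ denotes the derivative of $\|\cdot\|^r/r$.

The geometry of $\mathcal Y$ enters through the function
$$G_{\mathcal Y}(\theta)=\sup\big\{\|u-(1-\theta)\langle u,g\rangle v\|:\ u,v\in\mathcal Y^*,\ g\in\mathcal Y,\ \|u\|=\|v\|=\|g\|=\langle v,g\rangle=1\big\}$$
on $[0,1]$. It is convex and satisfies $1\le G_{\mathcal Y}(\theta)\le2-\theta$. Hence it is nonincreasing. In a Hilbert space it equals $1$.

**Lemma 2.1** *Let $\|v\|=\|g\|=\langle v,g\rangle=1$ and $u^+=u-hv$ with $h\ge0$. If $e\ge0$ and $0<c\le\langle u^+,g\rangle+e$, then*
$$\|u^+\|\le G_{\mathcal Y}\Big(\frac c{c+h}\Big)\|u\|+3e .$$

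*Proof* The element $\tilde u=u+ev$ satisfies $\langle\tilde u,g\rangle\ge c+h$. Thus $h=(1-\theta)\langle\tilde u,g\rangle$ for some $\theta\in[c/(c+h),1]$, and
$$\|u^+\|-e\le\|\tilde u-hv\|\le G_{\mathcal Y}(\theta)(\|u\|+e).$$
It remains to use that $G_{\mathcal Y}$ is nonincreasing and at most $2$. □

For $1<r<\infty$ put
$$p=\frac r{r-1},\qquad m=p-1,\qquad j(z)=|z|^m\operatorname{sign}z,\qquad G_r(\theta)=\|I-(1-\theta)\mathbb E\|_{L^r(0,1)\to L^r(0,1)} .$$
By duality $G_r=G_p$. The number $G_r(0)$ was computed by Franchetti [4], and the norms $G_r(\theta)$ occur in [22]. A reduction to two-valued functions was used for $\theta=0$ by Móri [20].

**Lemma 2.2** (a) *If $\mathcal Y=L^r(\Omega)$, then $G_{\mathcal Y}\le G_r$.*

(b) *Let $r\ne2$, $0<\theta<1$, $G=G_r(\theta)$ and $\bar z=1/(1-\theta)$. Then $G>1$. There are $\beta>0$ and a random variable $Z$ with two values $z_1>\bar z$ and $z_2<0$ such that $\mathbb EZ=\bar z$, $\mathbb E|Z-1|^p=G^p\,\mathbb E|Z|^p$ and*
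$$j(Z-1)=\beta(mZ-p\bar z),\qquad G^pj(Z)=\beta(mZ-p\bar z+1). \tag{2.1}$$

*Proof* (a) Here $g=j(v)$. On $\{v\ne0\}$, the map $u\mapsto u/v$ is an isometry onto the $L^p$ space of the probability density $|v|^p$, and it turns $\langle u,g\rangle$ into the expectation. On $\{v=0\}$ the function $u$ is left unchanged. Since every distribution can be realized on $(0,1)$ and $G_r\ge1$, the claim follows.

(b) Since $p\ne2$, there is a bounded $Z_0$ with $\mathbb EZ_0=0$ and $\mathbb Ej(Z_0)<0$. For $Z=\bar z+tZ_0$ and $t\to\infty$,
$$\mathbb E|Z-1|^p-\mathbb E|Z|^p=-pt^m\big(\mathbb Ej(Z_0)+o(1)\big)>0 .$$
Hence $G>1$. By homogeneity, $G$ is the supremum of $\|Z-1\|_p/\|Z\|_p$ subject to $\mathbb EZ=\bar z$. Maximizing sequences are bounded in $L^p$, because $G>1$.

Put $\phi(z)=G^p|z|^p-|z-1|^p$. It follows that $\inf\{\mathbb E\phi(Z):\mathbb EZ=\bar z\}=0$. So the convex envelope of $\phi$ vanishes at $\bar z$, whereas $\phi(\bar z)>0$. As $\phi$ is $C^1$ and superlinear, some line $z\mapsto p\beta(z-\bar z)$ lies below $\phi$ and touches it at points $z_2<\bar z<z_1$. From $\phi(0)=-1$ we get $\beta>0$.

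Let $Z$ take these two values and have mean $\bar z$. Then $\mathbb E\phi(Z)=0$, and tangency gives
$$G^pj(Z)-j(Z-1)=\beta,\qquad G^p|Z|^p-|Z-1|^p=p\beta(Z-\bar z).$$
Subtracting $Z$ times the first equation from the second yields (2.1). Finally $mz_2-p\bar z+1<1-\bar z<0$, so $z_2<0$. □

The next result is what makes our upper and lower bounds meet.

**Lemma 2.3** *For $r\ne2$, the function $\Gamma_r(s)=\log G_r(e^{-s})$ is concave and strictly increasing on $[0,\infty)$.*

*Proof* Since $G_r=G_p$, we may assume $m>1$. The function $\Gamma_r$ is locally Lipschitz. Let $s>0$ be a point of differentiability, and take $Z$ from Lemma 2.2 for $\theta=e^{-s}$. The function
$$\tilde s\mapsto\log\big(\|Z-(1-e^{-\tilde s})\bar z\|_p/\|Z\|_p\big)$$
lies below $\Gamma_r$ and touches it at $s$. By (2.1),
$$\mathbb Ej(Z-1)=-\beta\bar z,\qquad \mathbb E|Z-1|^p=\beta\big(m\operatorname{Var}Z-\bar z(\bar z-1)\big).$$
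Therefore
$$\Gamma_r'(s)=-(\bar z-1)\frac{\mathbb Ej(Z-1)}{\mathbb E|Z-1|^p}=\frac R{m-R}>0,\qquad R:=\frac{\bar z(\bar z-1)}{\operatorname{Var}Z}.$$
It suffices to show that $R$ decreases as $s$ increases.

We first place all extremal configurations on one curve. With $d=z_1-z_2$, set
$$\sigma_1=\frac{z_1}d,\quad\sigma_0=\frac{z_1-1}d,\quad\zeta=\frac{z_1-\bar z}d,\quad P=\sigma_1-\zeta,\quad Q=\sigma_0-\zeta .$$
Let $k(t)=t(1-t)$, $N(t)=t^m/(t^m+(1-t)^m)$ and $\chi(t)=t-mN(t)$. Then
$$s=\log(P/Q),\qquad R=PQ/k(\zeta), \tag{2.2}$$
and (2.1) gives
$$N(\sigma_1)=\zeta-Q/m,\qquad N(\sigma_0)=\zeta-P/m . \tag{2.3}$$
In particular $N(\sigma_1)<\sigma_1$, so $0<\zeta<\sigma_0<\sigma_1<1/2$. The equations (2.3) are equivalent to
$$\chi(\sigma_0)=\chi(\sigma_1)=:c,\qquad p\zeta=\sigma_0+\sigma_1-c . \tag{2.4}$$
The derivative
$$N'(t)=\frac{m\,k(t)^{m-1}}{(t^m+(1-t)^m)^2}=\frac{m\,k(N(t))}{k(t)}$$
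is strictly increasing on $(0,1/2)$, so $\chi$ is strictly concave there. The levels $c$ that $\chi$ attains twice in $(0,1/2)$ form an open interval. On this interval (2.4) defines $\sigma_0<\sigma_1$, $\zeta$, $P$ and $Q$ as smooth functions of $c$. They satisfy $\chi'(\sigma_0)>0>\chi'(\sigma_1)$ and $p\zeta=\sigma_1+mN(\sigma_0)>0$.

Let a dot denote $-d/dc$. Then $\dot\sigma_1=U$ and $\dot\sigma_0=-V$ with $U,V>0$, and $\dot\zeta=(U-V+1)/p$. Thus $\dot Q=-V-\dot\zeta<0$, and the levels with $Q>0$ form a subinterval. On it we define $s$ and $R$ by (2.2), and obtain
$$\dot s=\dot P/P-\dot Q/Q\ge(\dot P-\dot Q)/P=(U+V)/P>0 .$$
With $H=(1-2\zeta)/k(\zeta)>0$ and $S=1/P+1/Q+H$, we also have
$$\frac{\dot R}R=U\Big(\frac1P-\frac Sp\Big)-V\Big(\frac1Q-\frac Sp\Big)-\frac Sp . \tag{2.5}$$
The signs of $\chi'(\sigma_0)$ and $\chi'(\sigma_1)$ imply
$$m^2k(N(\sigma_0))<k(\sigma_0)<k(\sigma_1)<m^2k(N(\sigma_1)).$$
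Insert $t=Q$ and $t=P$ into the identity
$$m^2k(\zeta-t/m)-k(\zeta+t)=p\,k(\zeta)(m-1-tH)$$
and use (2.3). This gives $QH<m-1<PH$. Consequently $QS<2+QH<p<2+PH<PS$. All three terms in (2.5) are therefore negative, which completes the proof. □

A *majorant* for $\mathcal Y$ is a continuous, concave, strictly increasing function $\Gamma$ on $[0,\infty)$ with $\Gamma(0)=0$ and $\Gamma(s)\ge\log G_{\mathcal Y}(e^{-s})$. For $0<\mu<1$, its *critical exponent* is the unique $\kappa\in(0,1)$ with
$$\kappa\ell+\Gamma(\kappa\ell)=\ell,\qquad\ell=\log(1/\mu). \tag{2.6}$$
Let $b>0$ be the slope of a supporting line of $\Gamma$ at $\kappa\ell$. Then
$$G_{\mathcal Y}(\theta)\le\mu^{(1+b)\kappa-1}\theta^{-b}\quad(0<\theta\le1),\qquad(1+b)\kappa\le1, \tag{2.7}$$
where the second inequality follows by taking $\theta=1$.

Every space has the majorant $\log(2-e^{-s})$, with critical exponent
$$\frac{\log\big((1+\mu)/(2\mu)\big)}{\log(1/\mu)}>\frac12 . \tag{2.8}$$
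By Lemmas 2.2 and 2.3, the space $L^r(\Omega)$ with $r\ne2$ has the majorant $\Gamma_r$. Its critical exponent is the number $\kappa_r(\mu)$ in (1.5), which is at least the number in (2.8).

## 3 The method

Fix $x_0$ and $\xi_0\in\partial\Theta(x_0)$. Write $f(x)=D_{\xi_0}\Theta(x,x_0)$ and $B=\{x:\|x-x_0\|\le2\rho\}$.

**Assumption 1**

- (a) $\mathcal X$ is reflexive, $\mathcal Y$ is uniformly smooth, and $\Theta$ is proper, lower semi-continuous and $q$-convex.
- (b) $F$ is weakly closed and continuously Fréchet differentiable on $B$. There is $x^\dagger$ with $F(x^\dagger)=y$ and $f(x^\dagger)\le c_0\rho^q$. For some $0\le\eta<1/3$,
$$\|F(\bar x)-F(x)-F'(x)(\bar x-x)\|\le\eta\|F(\bar x)-F(x)\|,\qquad\bar x,x\in B .$$
- (c) With $T=F'(x^\dagger)$, there is $K\ge0$ such that $\|(F'(x)-T)h\|\le K\|x-x^\dagger\|\,\|Th\|$ for $x\in B$ and $h\in\mathcal X$.
- (d) There are $0<\nu\le1$ and $W\ge0$ such that $f(x^\dagger)-f(x)\le W\|F(x)-y\|^\nu$ for $x\in B$.

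Parts (a) and (b) place us in the setting of [15]. Part (c) follows from the range condition $F'(x)=R_xT$, $\|R_x-I\|\le K\|x-x^\dagger\|$, used for rates in [8]. Bounded linear operators satisfy the conditions on the nonlinearity with $\eta=K=0$.

Part (d) is a variational source condition [9], in the weak form used in [13]. It implies that $x^\dagger$ minimizes $f$ among the solutions. Condition (1.4) gives (d) with $\nu=1$ and $W=(1+\eta)\|w\|$.

**Algorithm 1** (Jin and Yang [15]) Choose $1<r<\infty$, $\eta<\mu_0\le\mu_1<1-2\eta$ and $\tau>(1+\eta)/(\mu_0-\eta)$.

1. Given $(x_n,\xi_n)$, take any $\alpha_n>0$ for which the minimizer $x_{n+1}$ in (1.2) satisfies (1.3).
2. With $y_n=y^\delta-F(x_n)-F'(x_n)(x_{n+1}-x_n)$, set $\xi_{n+1}=\xi_n+\alpha_n^{-1}F'(x_n)^*J_r(y_n)$.
3. Stop at the first index $n_\delta$ with $\|y^\delta-F(x_{n_\delta})\|\le\tau\delta$.

A sequence obtained from an admissible choice of the $\alpha_n$ is called a *run*. We suppress the dependence on $\delta$ and write
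$$e_n=x^\dagger-x_n,\quad t_n=\|y^\delta-F(x_n)\|,\quad D_n=D_{\xi_n}\Theta(x^\dagger,x_n),$$
$$g_n=y_n/\|y_n\|,\quad v_n=J_r(g_n),\quad h_n=\|y_n\|^{r-1}/\alpha_n .$$
Thus $\xi_{n+1}-\xi_n=h_nF'(x_n)^*v_n$.

Until the end of Sect. 4.1, Assumption 1 is in force and $0<\delta\le1$. The letters $C$ and $c$ denote positive constants. They depend only on the constants in Assumption 1 and Algorithm 1, on a bound for $\|y-F(x_0)\|$, and on the chosen majorant.

**Proposition 3.1** [15, Lemma 3.3, Proposition 3.4 and (3.14)] *Algorithm 1 is well-defined. Every run stays in $B$ and stops with $n_\delta\le C(1+|\log\delta|)$. For $n<n_\delta$,*
$$h_nt_n\le\alpha_n^{-1}t_n^r\le C(D_n-D_{n+1}),\qquad t_{n+1}\le q_0t_n,\quad q_0=\frac{\mu_1+\eta}{1-\eta}<1 . \tag{3.1}$$

In the lemmas below we assume $n_\delta\ge1$. The cone condition gives $\|y_n\|\le t_{n+1}+\eta(t_n+t_{n+1})$ and $\|Te_n\|\le(1+\eta)(t_n+\delta)$. Hence
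$$t_{n+1}\ge\frac{\mu_0-\eta}{1+\eta}\,t_n\quad(n<n_\delta),\qquad\|Te_n\|\le Ct_n\quad(n\le n_\delta). \tag{3.2}$$

The effect of the nonlinearity and the noise on step $n$ is measured by $\varepsilon_n=D_n^{1/q}+\delta/t_n$.

**Lemma 3.2** *There are $\lambda_n\in\mathcal Y^*$ with $\lambda_0=0$ and $\xi_n=\xi_0+T^*\lambda_n$ such that, for $n<n_\delta$,*
$$\|\lambda_{n+1}-\lambda_n-h_nv_n\|\le C\varepsilon_nh_n, \tag{3.3}$$
$$\|y_n-Te_{n+1}\|\le C\varepsilon_nt_n,\qquad t_{n+1}\le(1+C\varepsilon_n)\mu_1t_n, \tag{3.4}$$
$$h_n\|y_n\|\le(1+C\varepsilon_n)(D_n-D_{n+1}). \tag{3.5}$$

*Proof* By $q$-convexity and (3.1), we have $\|e_n\|+\|e_{n+1}\|\le C\varepsilon_n$. By Assumption 1(c), the functional $Th\mapsto\langle v_n,(F'(x_n)-T)h\rangle$ is well-defined on the range of $T$ and has norm at most $K\|e_n\|$. Extend it with the same norm to $v_n'\in\mathcal Y^*$, and put $\lambda_{n+1}=\lambda_n+h_n(v_n+v_n')$. This gives the representation of $\xi_n$ and (3.3).

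Integrating (c) gives $\|y-F(x_k)-Te_k\|\le K\|e_k\|\|Te_k\|$. Together with (c) and (3.2), this shows that both $y_n$ and $y^\delta-F(x_{n+1})$ lie within $C\varepsilon_nt_n$ of $Te_{n+1}$. Hence (3.4) holds. Finally,
$$D_n-D_{n+1}=D_{\xi_n}\Theta(x_{n+1},x_n)+\langle\lambda_{n+1}-\lambda_n,Te_{n+1}\rangle\ge h_n\|y_n\|-C\varepsilon_nh_nt_n ,$$
and (3.5) follows from (3.1). □

Since $\varepsilon_n\le C$, the estimates (3.1) and (3.3) imply
$$\|\lambda_n\|\le C\sum_{k<n}\frac{D_k-D_{k+1}}{t_k}. \tag{3.6}$$

As in [5, 13], duality turns the source condition into approximate source elements.

**Lemma 3.3** *For $n\le n_\delta$ there is $w_n\in\mathcal Y^*$ such that, with $u_n=w_n-\lambda_n$,*
$$\|w_n\|\le Ct_n^{\nu-1},\qquad D_n\le Wt_n^\nu+\langle u_n,Te_n\rangle . \tag{3.7}$$

*Proof* Put $M=Wt_n^{\nu-1}/(1-\eta)$. The inequality $s^\nu\le t_n^\nu+t_n^{\nu-1}s$ and Assumption 1(b), (d) give
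$$\inf_{x\in B}\{f(x)+M\|T(x^\dagger-x)\|\}\ge f(x^\dagger)-Wt_n^\nu .$$
The norm is continuous, so by Fenchel–Rockafellar duality [23] the infimum equals
$$\max_{\|w\|\le M}\ \inf_{x\in B}\{f(x)+\langle w,T(x^\dagger-x)\rangle\}.$$
Let $w_n$ attain the maximum. Take $x=x_n$ and use $D_n=f(x^\dagger)-f(x_n)-\langle\lambda_n,Te_n\rangle$. □

## 4 Convergence analysis

We first bound the error of every run. We then construct a sequence in $L^p$ for which Lemma 2.1 is an equality at each step, and realize it as a run for a linear problem.

### 4.1 Convergence rates

**Theorem 4.1** *Let Assumption 1 hold, and let $\kappa$ be the critical exponent at $\mu=\mu_1$ of a majorant for $\mathcal Y$. For $0<\delta\le1$, every run of Algorithm 1 satisfies*
$$c_0\|x_{n_\delta}-x^\dagger\|^q\le D_{\xi_{n_\delta}}\Theta(x^\dagger,x_{n_\delta})\le C\begin{cases}\delta^\nu,&\nu<\kappa,\\ \delta^\kappa(1+|\log\delta|),&\nu=\kappa,\\ \delta^\kappa,&\nu>\kappa.\end{cases}$$
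*One may always take for $\kappa$ the number in (2.8). If $\mathcal Y=L^r(\Omega)$ with $r\ne2$, one may take $\kappa=\kappa_r(\mu_1)$.*

In particular, the full order $\delta^\nu$ holds in every uniformly smooth data space when $\nu\le1/2$. The proof needs two lemmas. The first gives a crude rate, which makes the perturbations summable.

**Lemma 4.2** *We have $\sum_{n<n_\delta}\varepsilon_n\le C$.*

*Proof* Let $S_n=\sum_{k<n}q_0^{n-k}(D_k-D_{k+1})$ and $V_n=S_n+q_0D_n$. By (3.1), (3.2), (3.6) and (3.7), we have $D_n\le C(q_0^{\nu n}+S_n)$. Hence $S_n\ge cV_n-q_0^{\nu n}$ with $0<c<1$. A direct calculation now gives
$$V_{n+1}=V_n-(1-q_0)S_n\le\big(1-c(1-q_0)\big)V_n+q_0^{\nu n}.$$
Thus $D_n$ decays geometrically, uniformly in $\delta$. Moreover $\delta/t_n\le q_0^{n_\delta-1-n}$ for $n<n_\delta$. □

Put $\nu_*=\min\{\nu,\kappa\}$, take $b$ from (2.7), and define
$$\Phi_n=\|u_n\|\,D_n^b\,t_n^{1-(1+b)\nu_*}.$$
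For a threshold $\Lambda\ge\Lambda_0$, call an index $n\le n_\delta$ *slow* if $D_n\ge\Lambda t_n^{\nu_*}$. By (3.7), $D_0\le Ct_0^\nu$. Since $t_n\le C$, we can fix the constant $\Lambda_0\ge1$ so large that $0$ is not slow and that $Wt_n^\nu\le D_n/2$ at each slow index. Then (3.7) and (3.2) give
$$D_n\le Ct_n\|u_n\|\quad\text{for slow }n . \tag{4.1}$$

**Lemma 4.3** *Let $\varepsilon_n'=\varepsilon_n+t_n^{\nu-\nu_*}/\Lambda$. If $n$ and $n+1$ are slow, then*
$$\Phi_{n+1}\le(1+C\varepsilon_n')\,\mu_1^{(1+b)(\kappa-\nu_*)}\,\Phi_n,$$
*where $C$ does not depend on $\Lambda$.*

*Proof* The numbers $t_n$, $t_{n+1}$ and $\|y_n\|$ are comparable, and $\varepsilon'_n\le C$. Slowness, (3.1) and (4.1) give
$$h_n\le C\|u_n\|,\qquad t_{n+1}^\nu\le\varepsilon_n'D_{n+1},\qquad\|w_n\|+\|w_{n+1}\|\le Ct_n^{\nu-1}\le C\varepsilon_n'\|u_n\| .$$
Set $u^+=u_n-h_nv_n$. Then $\|u^+\|\le C\|u_n\|$, and (3.3) yields $\|u_{n+1}-u^+\|\le C\varepsilon_n'\|u_n\|$. From (3.7) at $n+1$ and (3.4) we obtain
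$$0<c_n:=\frac{D_{n+1}-Wt_{n+1}^\nu}{\|y_n\|}\le\langle u^+,g_n\rangle+C\varepsilon_n'\|u_n\| .$$
We also have $D_{n+1}\le(1+C\varepsilon_n')c_n\|y_n\|$. Together with (3.5), this shows that $\theta_n=c_n/(c_n+h_n)$ satisfies
$$\theta_n^{-1}\le(1+C\varepsilon_n')D_n/D_{n+1}.$$
Lemma 2.1, the bound $G_{\mathcal Y}\ge1$ and (2.7) now imply
$$\|u_{n+1}\|\le\big(G_{\mathcal Y}(\theta_n)+C\varepsilon_n'\big)\|u_n\|\le(1+C\varepsilon_n')\,\mu_1^{(1+b)\kappa-1}\Big(\frac{D_n}{D_{n+1}}\Big)^b\|u_n\| .$$
Multiply this by the second inequality in (3.4), raised to the power $1-(1+b)\nu_*\ge0$. □

*Proof of Theorem 4.1* If $n_\delta=0$, Assumption 1(d) at $x_0$ gives $D_0\le W((\tau+1)\delta)^\nu$. So let $n_\delta\ge1$. We choose $\Lambda$ as follows.

- If $\nu>\kappa$, take $\Lambda=\Lambda_0$.
- If $\nu=\kappa$, take $\Lambda=\Lambda_0(1+n_\delta)$.
- If $\nu<\kappa$, take a constant $\Lambda\ge\Lambda_0$ with $(1+C/\Lambda)\mu_1^{(1+b)(\kappa-\nu)}\le1$, where $C$ is the constant in Lemma 4.3.

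In the first two cases $\sum\varepsilon_n'\le C$. Thus, in all three cases, Lemmas 4.2 and 4.3 give $\Phi_n\le C\Phi_l$ whenever $l,l+1,\dots,n$ are all slow.

Let $M=\max_{k\le n_\delta}D_k/t_k^{\nu_*}$ be attained at $k=n$. We claim that $M\le C\Lambda$, and may assume that $M\ge\Lambda$. Let $l\ge1$ be the smallest index such that $l,\dots,n$ are slow. Then
$$D_l\le D_{l-1}<\Lambda t_{l-1}^{\nu_*}\le C\Lambda t_l^{\nu_*}.$$
Since $\nu_*<1$ and the residuals decrease geometrically, (3.6) and (3.7) give
$$\|u_l\|\le Ct_l^{\nu-1}+CM\sum_{k<l}t_k^{\nu_*-1}\le CMt_l^{\nu_*-1}.$$
Hence $\Phi_l\le CM\Lambda^b$. On the other hand, (4.1) gives $\Phi_n\ge cM^{1+b}$. As $b>0$, the claim follows. Therefore $D_{n_\delta}\le C\Lambda(\tau\delta)^{\nu_*}$, which is the assertion. □

### 4.2 An extremal sequence

From here on, $u_n$ and $g_n$ denote the functions constructed in the following lemma.

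**Lemma 4.4** *Let $r\ne2$ and $0<\mu,\theta<1$, and put $G=G_r(\theta)$ and $\omega=\mu G$. There are $u_n\in L^p(0,1)$ and $g_n,\hat g_n\in L^r(0,1)$, $n\ge0$, and a constant $C$ with the following properties.*

- (i) *$\|g_n\|=\mu^n$ and $\|u_n\|\le CG^n$. For $n\ge1$, the difference $u_{n-1}-u_n$ is a positive multiple of $J_r(g_n)$.*
- (ii) *$\langle u_n,g_k\rangle=\theta^{n-k}\omega^k$ whenever $n\ge k-1$.*
- (iii) *$\|\hat g_k\|\le C\mu^k$. Moreover $\langle u_n,\hat g_k\rangle\ge0$ for all $n$, and $\langle u_n,\hat g_k\rangle\ge\omega^k$ for $n\ge k$.*

*Proof* Take $Z$ from Lemma 2.2. For $i=1,2$ put
$$a_i=\frac{z_i-1}{z_i},\qquad\psi_i=j(1-a_i),\qquad\pi_i=\frac{\mathbb P(Z=z_i)|z_i|^p}{\mathbb E|Z|^p}.$$
Then $0<a_1<1<a_2$ and $\psi_2<0<\psi_1$. Lemma 2.2 gives
$$\sum_i\pi_ia_i^p=G^p,\qquad\sum_i\pi_ia_i\psi_i=\theta\sum_i\pi_i\psi_i>0,\qquad G^p=a_i^m+\beta\psi_i . \tag{4.2}$$

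We first construct a transition matrix. Let $\pi_i^+=\pi_ia_i^p/G^p$ and $\psi_i^+=\psi_iG^p/a_i^m$. Clearly $G^p/a_1^m>1$, and by (2.1)
$$\frac{G^p}{a_2^m}=1-\frac1{p\bar z-mz_2}\ge1-\frac1{\bar z}=\theta .$$
Hence $\psi_2^+\le\theta\psi_2<\theta\psi_1\le\psi_1^+$. We can therefore write $\theta\psi_l=\sum_ic_{il}\psi_i^+$ with $c_{il}\ge0$ and $\sum_ic_{il}=1$.

By (4.2), the probability vectors $(\sum_l\pi_lc_{il})_i$ and $(\pi_i^+)_i$ give the same mean to $\psi^+$. Since $\psi_1^+\ne\psi_2^+$, they coincide. Thus $M_{il}=\pi_lc_{il}/\pi_i^+$ is a stochastic matrix. Define $\mathcal T$ on $\mathbb R^2$ by
$$\pi_l(\mathcal T\varphi)_l=\sum_i\pi_i\varphi_ia_iM_{il}.$$
By construction,
$$\mathcal T(a^m)=G^p\mathbf 1,\qquad\mathcal T\psi=\theta\psi,\qquad\mathcal T\mathbf 1=\mathbf 1+\theta\beta G^{-p}\psi, \tag{4.3}$$
where the last identity follows from the first two and (4.2).

Realize on $(0,1)$ a Markov chain $i_0,i_1,\dots$ with initial law $\pi$ and transition matrix $M$. Let $u_{-1}$ be a positive constant, and set $u_n=a_{i_n}u_{n-1}$. Induction with the first identity in (4.3) gives
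$$\|u_{k-1}\|=u_{-1}G^k,\qquad\mathbb E\big[u_{k-1}^p\mathbf 1_{\{i_k=l\}}\big]=\|u_{k-1}\|^p\pi_l .$$
The Markov property then yields
$$\mathbb E\big[u_{k-1}^m\,\varphi_{i_k}\,u_n\big]=\|u_{k-1}\|^p\sum_l\pi_l(\mathcal T^{n-k+1}\varphi)_l,\qquad n\ge k-1 . \tag{4.4}$$

Define
$$g_k=\mu^k\frac{j(u_{k-1}-u_k)}{\|u_{k-1}-u_k\|^m},\qquad\hat g_k=\omega^k\frac{u_k^m}{\|u_k\|^p}.$$
Then (i) holds. We have $j(u_{k-1}-u_k)=u_{k-1}^m\psi_{i_k}$, and $\|u_{k-1}-u_k\|$ is a fixed multiple of $\|u_{k-1}\|$. So (4.4) with $\varphi=\psi$ gives (ii) up to a positive factor independent of $n$ and $k$. We choose $u_{-1}$ to make this factor $1$.

By (4.3), $\mathcal T^{n-k}\mathbf 1-\mathbf 1$ is a nonnegative multiple of $\psi$ for $n\ge k$. Apply (4.4) with $\varphi=\mathbf 1$ and $k+1$ in place of $k$. Since $\sum\pi_l\psi_l>0$, we get $\mathbb E[u_k^mu_n]\ge\|u_k\|^p$ for $n\geq k$. As all $u_n$ are positive, (iii) follows. □

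### 4.3 Sharpness of the exponent

A single regularization term serves for all $r$ and $\mu_1$. On $\mathcal X=L^2(0,\infty)$ let
$$\Theta(x)=\tfrac12\|x\|^2\quad\text{if }x\ge0\text{ and }\int_0^\infty x\le1,\qquad\Theta(x)=\infty\quad\text{otherwise}. \tag{4.5}$$
This function is proper, lower semi-continuous and strongly convex.

**Theorem 4.5** *Let $\mathcal Y=L^r(0,1)$ with $1<r<\infty$, $r\ne2$, and let $\Theta$ be given by (4.5). Let $0<\mu_0\le\mu_1<1$, $\tau>1/\mu_0$ and $\kappa'>\kappa_r(\mu_1)$. There are $c,C>0$ such that the following statements hold.*

(a) *There are a compact linear operator $F=A$, an initial pair $(x_0,\xi_0)$ and a solution $x^\dagger$ satisfying (1.4) such that, for every $0<\delta\le1$, Algorithm 1 with $y^\delta=y$ has a run with*
$$\|x_{n_\delta}-x^\dagger\|^2\ge c\,\delta^{\kappa'}.$$

(b) *For every $0<\delta\le1$ there are a compact linear $A$, an initial pair $(x_0,\xi_0)$, a solution $x^\dagger$ satisfying (1.4), and data $y^\delta$, with $\|A\|,\|\xi_0\|,\|w\|\le C$ and $\|y^\delta-Ax^\dagger\|\le\delta$, for which Steps 1 and 2 have an infinite run with*
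$$\inf_{n\ge0}\|x_n-x^\dagger\|^2\ge c\,\delta^{\kappa'}.$$

*If $\mu_0=\mu_1$, as in Hanke's rule, these runs are the only ones.*

The problems in (b) satisfy Assumption 1 with $\nu=1$ and with constants independent of $\delta$. Theorem 4.1 therefore applies to them uniformly.

*Proof* Put $\mu=\mu_1$. By (1.5), the number $\theta_*=\mu^{\kappa_r(\mu)}$ satisfies $\theta_*=\mu G_r(\theta_*)$. Choose $\theta$ slightly larger than $\theta_*$. With $G=G_r(\theta)$ and $\omega=\mu G$, we then have
$$\max\{\mu,\mu^{\kappa'}\}<\omega<\theta<1 .$$
Take the functions from Lemma 4.4, and set
$$\epsilon_-=\frac{\theta-\omega}{1-\omega},\qquad\epsilon_+=\frac{\epsilon_-}\theta<1,\qquad\epsilon=\frac{\epsilon_-+\epsilon_+}2 .$$

*Step 1: the pairings $\langle u_n,g_k\rangle$.* For $k<n$, property (ii) and the inequality $\theta^l-\omega^l\le\epsilon_-(1-\omega^l)$ give
$$\langle u_n,g_k\rangle\le\omega^n+\epsilon_-(\omega^k-\omega^n).$$
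For $1\le i\le k$, properties (i) and (ii) give
$$\langle u_{i-1}-u_i,g_k\rangle\le\langle u_{i-1}-u_i,g_i\rangle=(\theta^{-1}-1)\omega^i .$$
Summing over $n<i\le k$, we find for $k>n$ that
$$\langle u_n,g_k\rangle\le\omega^n-\epsilon_+(\omega^n-\omega^k).$$
With $c_1=(\epsilon_+-\epsilon_-)(1-\omega)/2>0$, both cases imply
$$\langle u_n,g_k\rangle-\epsilon\omega^k\le(1-\epsilon-c_1)\omega^n,\qquad k\ne n . \tag{4.6}$$

To force uniqueness of the run, we also introduce $g_k'=\gamma\big(g_k-(\theta/\omega)g_{k+1}\big)$ with a small $\gamma>0$. By (i) and (ii), $\langle u_n,g_k'\rangle=0$ for $n\ge k$, and $|\langle u_n,g_k'\rangle|\le C\gamma\omega^n$ for $n<k$. Moreover,
$$\langle J_r(g_k),g_k'\rangle\ge\gamma\|g_k\|^r(1-\theta/G)>0 . \tag{4.7}$$
Fix $\gamma$ so that $(C+1)\gamma\le c_1$ and $2\gamma\le1-\epsilon$.

*Step 2: the operator and the run.* Choose disjoint intervals $I_k\subset(0,\infty)$ of lengths $(\gamma\omega^k)^{-1}$. Let $x_k=\gamma\omega^k\mathbf 1_{I_k}$, so that $\int x_k=1$ and $\|x_k\|^2=\gamma\omega^k$. Let $s_k$ equal $1$ on one half of $I_k$, $-1$ on the other half, and $0$ elsewhere. Define
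$$Ax=-\sum_{k\ge0}\big(\langle x,\mathbf 1_{I_k}\rangle g_k+\langle x,s_k\rangle g_k'\big),\qquad\xi^\dagger=-\epsilon\sum_{k\ge0}\omega^k\mathbf 1_{I_k},\qquad\xi_n=\xi^\dagger-A^*u_n .$$
Since $\sum\mu^k\omega^{-k/2}<\infty$, the operator $A$ is compact. Also $\xi^\dagger\in L^2$ and $Ax_k=-g_k$.

The function $\xi_n-x_n$ equals $(1-\epsilon-\gamma)\omega^n>0$ on $I_n$. By Step 1 it does not exceed this value anywhere. Hence $\langle\xi_n-x_n,x-x_n\rangle\le0$ for all $x$ in the domain of $\Theta$, that is, $\xi_n\in\partial\Theta(x_n)$.

Take $y^\delta=0$. By (i), there is $\alpha_n>0$ with
$$\xi_{n+1}-\xi_n=A^*(u_n-u_{n+1})=\alpha_n^{-1}A^*J_r(y^\delta-Ax_{n+1}).$$
This is the optimality condition for (1.2), and it is also the update in Step 2 of the algorithm. The ratio in (1.3) equals $\mu_1$. Thus $(x_n,\xi_n)$ is a run.

Suppose that $\mu_0=\mu_1$ and that another parameter $\alpha$ is admissible at $(x_n,\xi_n)$. Its minimizer also minimizes the strictly convex function $D_{\xi_n}\Theta(\cdot,x_n)$ subject to $\|Ax\|\le\mu^{n+1}$. It therefore equals $x_{n+1}$. Every element of $\partial\Theta(x_{n+1})$ is constant on $I_{n+1}$, whereas $A^*J_r(g_{n+1})$ is not, by (4.7). So $\alpha=\alpha_n$, and the run is unique.

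*Step 3: proof of (a).* Let $x^\dagger=0$ and $y=0$. Since $\xi^\dagger\le0$, we have $\xi_0+A^*u_0=\xi^\dagger\in\partial\Theta(0)$. This is (1.4) with $w=u_0$. The residual norms are $\mu^n$, so $\mu^{n_\delta}\ge\min\{1,\mu\tau\delta\}\ge\delta$. Consequently
$$\|x_{n_\delta}-x^\dagger\|^2=\gamma\omega^{n_\delta}\ge\gamma\delta^{\kappa'}.$$

*Step 4: proof of (b).* Let $N\ge0$ be the smallest integer with $C\mu^N\le\delta$, where $C$ is the constant in (iii). Position the $I_k$ so that they miss a further interval $I$ of length $(\gamma\omega^N)^{-1}$. Put $x^\dagger=\gamma\omega^N\mathbf 1_I$. Add the term $\langle x,\mathbf 1_I\rangle\hat g_N$ to $Ax$, add $x^\dagger$ to $\xi^\dagger$, and define $\xi_n=\xi^\dagger-A^*u_n$ as before. The norms of $A$ and $\xi_0$ stay bounded independently of $N$.

The function $\xi_n$ changes only on $I$, where it now equals $\gamma\omega^N-\langle u_n,\hat g_N\rangle$. By (iii), this value is negative for $n\ge N$. For $n<N$ it is at most $\gamma\omega^N\le(1-\epsilon-\gamma)\omega^n$. Step 2 therefore remains valid, and $y^\delta=0$ produces the same iterates $x_n$.

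The function $\xi^\dagger-x^\dagger$ is nonpositive and vanishes on $I$. Hence $\xi^\dagger\in\partial\Theta(x^\dagger)$, and (1.4) holds with $w=u_0$. Finally, $\|y^\delta-Ax^\dagger\|=\|\hat g_N\|\le\delta$, while
$$\|x_n-x^\dagger\|^2\ge\gamma\omega^N\ge c\,\delta^{\kappa'}\quad\text{for all }n. \qquad\square$$

*Remark 4.6* By (2.6) and concavity, $\kappa_r(\mu)$ is nonincreasing in $\mu$, and
$$1-\kappa_r(\mu)\sim\frac{\log G_r(0)}{\log(1/\mu)}\quad\text{as }\mu\to0 .$$
Thus larger steps improve the order, but no fixed choice of $\mu_1$ removes the loss.

For $r=1.1$ we have $p=11$. Let $u$ equal $1$ on a set of measure $1/28$ and $-0.55$ elsewhere. Pairing $u-(1-\theta)\mathbb Eu$ with $j(u)$ gives $G_r(\theta)\ge1+0.44(1-\theta)$. Since $1+0.44(1-0.96^{0.7})>0.96^{-0.3}$, we obtain $\kappa_{1.1}(0.96)<0.7$. This is a worst-case statement about the parameters of [15, Example 5.1]. We make no claim about the particular differential equation in that example.

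## 5 Comparison with the iteratively regularized Gauss–Newton method

We now drop Assumption 1 and consider
$$x_{n+1}=\arg\min_{x\in B}\Big\{\frac1r\|y^\delta-F(x_n)-F'(x_n)(x-x_n)\|^r+\alpha_nf(x)\Big\}, \tag{5.1}$$
with $f$, $B$ and $t_n$ as before and $1<r<\infty$. When $F'$ is only Lipschitz, the danger is that a single residual is small by accident and stops the iteration too early. Modified rules that inspect more than one residual, such as those in [16, 17], guard against this. We show that it cannot happen.

**Theorem 5.1** *Let $\mathcal X$ be reflexive and let $\mathcal Y$ be any Banach space. Let $\Theta$ be proper, lower semi-continuous and strongly convex with constant $c_0$. Suppose that $F'$ is Lipschitz on $B$ with constant $L$, and that $x^\dagger\in B$ solves (1.1) and satisfies (1.4). Let $\tau>1$ and $\delta>0$, and let the positive numbers $\alpha_n$ satisfy*
$$\alpha_n\to0,\qquad1\le\alpha_n/\alpha_{n+1}\le\varrho,\qquad c_0\alpha_0t_0^2\ge2\|F'(x_0)\|^2t_0^{r}.$$
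*There are $\epsilon_0,C>0$, depending only on $\tau$, $r$ and $\varrho$, with the following property. If $L\|w\|\le\epsilon_0c_0$, then the first index $n_\delta$ with $t_{n_\delta}\le\tau\delta$ is finite, and*
$$c_0\|x_{n_\delta}-x^\dagger\|^2\le C\|w\|\delta .$$

*Proof* Write $W=\|w\|$, $\epsilon=LW/c_0\le1/4$ and $E_n=\|x_n-x^\dagger\|^2$. For $n\ge1$ put
$$l_n=\|y^\delta-F(x_{n-1})-F'(x_{n-1})(x_n-x_{n-1})\|,\qquad s_n=l_n^{r-1}/\alpha_{n-1}.$$
Taylor's formula gives
$$|t_n-l_n|\le L(E_n+E_{n-1}). \tag{5.2}$$
Condition (1.4), strong convexity and Taylor's formula give
$$\tfrac{c_0}2E_n\le f(x_n)-f(x^\dagger)+W(t_n+\delta). \tag{5.3}$$
In particular $c_0E_0\le2W(t_0+\delta)$, which settles the case $n_\delta=0$.

Compare the minimizer $x_n$ with $x_n+t(x-x_n)$, use convexity, and let $t\downarrow0$. This yields
$$f(x_n)+s_nl_n\le f(x)+s_n\|y^\delta-F(x_{n-1})-F'(x_{n-1})(x-x_{n-1})\|,\qquad x\in B . \tag{5.4}$$
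Taking $x=x^\dagger$ and using (5.3), we obtain
$$\tfrac{c_0}2E_n+s_n(l_n-\delta-LE_{n-1})\le W(t_n+\delta). \tag{5.5}$$
Adding (5.4) at index $n$ with $x=x_{n+1}$ to (5.4) at index $n+1$ with $x=x_n$ gives
$$s_n\big(l_n-t_{n+1}-LE_{n+1}-LE_{n-1}\big)\le s_{n+1}(t_n-l_{n+1}). \tag{5.6}$$

Let $n_\delta\ge1$ and $c_2=\frac14(4\varrho)^{-1/(r-1)}$. We prove by induction that
$$c_0E_n\le C_2Wt_n\quad(0\le n\le n_\delta),\qquad t_n\ge c_2t_{n-1}\quad(1\le n\le n_\delta), \tag{5.7}$$
where $C_2\ge4$ is specified below. The case $n=0$ holds. Assume (5.7) up to some $n<n_\delta$. The constants in the terms $O(\epsilon)$ below depend only on $\tau$, $r$, $\varrho$ and $C_2$.

For small $\epsilon$ we have $\delta+LE_n\le t_n$. Hence (5.2) and (5.5) give
$$\tfrac{c_0}4E_{n+1}+s_{n+1}(l_{n+1}-t_n)\le W(l_{n+1}+t_n). \tag{5.8}$$

We first show that $s_{n+1}\le SW$, where $S$ depends only on $\tau$, $r$ and $\varrho$.

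Let $n\ge1$. Then $l_n=(1+O(\epsilon))t_n$, and (5.5) gives $s_n\le4\tau W/(\tau-1)$. If $l_{n+1}\le2t_n$, then $s_{n+1}\le\varrho\,4^{r-1}s_n$. Otherwise (5.8) gives $s_{n+1}\le3W$.

Let $n=0$. Minimality gives $l_1\le t_0$, so the condition on $\alpha_0$ implies
$$\|F'(x_0)\|^2s_1\le c_0t_0/2. \tag{5.9}$$
Moreover $t_0\le\delta+\|F'(x_0)\|E_0^{1/2}+LE_0$ and $c_0E_0\le4Wt_0$. For small $\epsilon$, these inequalities give $c_0t_0\le16\tau^2(\tau-1)^{-2}\|F'(x_0)\|^2W$. With (5.9), this proves the bound on $s_1$.

It now follows from (5.8) and (5.2) that
$$c_0E_{n+1}\le4(S+1)W(l_{n+1}+t_n),\qquad|t_{n+1}-l_{n+1}|=O(\epsilon)(l_{n+1}+t_n). \tag{5.10}$$

We next show that $l_{n+1}\ge2c_2t_n$. For $n=0$, taking $x=x_0$ in (5.4) gives $c_0\|x_1-x_0\|^2\le s_1(t_0-l_1)$. Since $t_0-l_1\le\|F'(x_0)\|\|x_1-x_0\|$, inequality (5.9) yields $l_1\ge t_0/2$.

For $n\ge1$ we may assume $l_{n+1}\le t_n/2$. The bracket on the left of (5.6) is then at least $(\frac12-O(\epsilon))t_n$, so $s_{n+1}\ge s_n/4$. Thus
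$$l_{n+1}\ge(4\varrho)^{-1/(r-1)}l_n\ge2c_2t_n .$$

By (5.10), we now have $t_{n+1}=(1+O(\epsilon))l_{n+1}\ge l_{n+1}/2$. Hence (5.7) holds at $n+1$ with $C_2=4(S+1)(2+1/c_2)$. We fix this value of $C_2$ first and then choose $\epsilon_0$, which closes the induction.

Finally, $\tau\delta<t_n\le2l_n\le2(SW\alpha_{n-1})^{1/(r-1)}$ for $1\le n<n_\delta$, so $n_\delta$ is finite. The error bound is (5.7) at $n=n_\delta$. □

For linear operators $L=0$, so no smallness of $w$ is needed. On the problems of Theorem 4.5, the method (5.1) therefore has error $O(\delta^{1/2})$. The runs of Algorithm 1 constructed there, with the same $\Theta$, the same data and the same stopping rule, have error at least $c\,\delta^{\kappa'/2}$, where $\kappa'$ may be taken smaller than $1$.
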